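\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Al}{\ensuremath{(\mathcal{A}'_{l})}}
\newcommand{\Aas}{\ensuremath{(\mathcal{A}_{\mathrm{a.s.}})}}

\title{Convergence of Stochastic Algorithms for Systemic Shortfall Risk using the Distance to Two Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal allocation of a Multivariate Shortfall Risk Measure (MSRM), together with its Lagrange multiplier, can be estimated by a projected Robbins--Monro algorithm. Kaaka\"i, Matoussi and Tamtalini established the almost sure convergence of this algorithm through a projected differential equation and a nonsmooth invariance principle. We give a one-page proof in discrete time, whose only limit theorem is the convergence of nonnegative supermartingales. The idea is to measure the distance from the iterate to the nearer of two points placed on either side of the solution. We also prove asymptotic normality directly, with second moments only. For steps larger than $c/n$, this second result needs a nondegeneracy condition that is used but not listed in the original work, and we show by an example that it cannot be omitted.
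\end{abstract}

\section*{Introduction}

A systemic risk measure should say how much capital a financial system needs and how this capital is to be shared among its members. The multivariate shortfall risk measure (MSRM) of \citet{armenti} answers both questions through one convex program, whose constraint is an expectation. The optimal allocation $m^*$ and the multiplier $\lambda^*$ form the root $z^*$ of a function $h(z)=E[H(X,z)]$. Following the univariate work of \citet{dunkel}, \citet{kmt} proposed to compute $z^*$ by a Robbins--Monro (RM) algorithm projected on a compact set $K$. Their main theorem is the almost sure convergence of this algorithm, and they build a central limit theorem on it. A different numerical approach, by Fourier and quasi-Monte Carlo methods, has since been developed by \citet{benhammouda}.

The algorithm is a stochastic form of the saddle point method of \citet{ahu}; see \citet{sanvicente} and \citet{andrieu} for such schemes. Its analysis meets a well-known obstacle. The Lagrangian is linear in $\lambda$, so the drift of $\|z-z^*\|^2$ vanishes on the whole line $\{m=m^*\}$. \citet{kmt} overcome this in continuous time. The Ordinary Differential Equation (ODE) method, in the form of Theorem 5.2.1 of \citet{kushner}, leads them to a projected ODE with discontinuous right-hand side. They then use Barbalat's lemma and the invariance of limit sets, and identify the largest invariant subset of the line. We know of no other proof of their theorem.

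When the drift is strictly negative away from the solutions, a much shorter route is classical. The distance to the solution converges by a supermartingale argument \citep{gladyshev,siegmund}, and the iterates return to every neighbourhood of the solution. \citet{zhou} organize their study of mirror descent in this way, and \citet{madavan} apply the supermartingale argument to another primal-dual recursion. The underlying one-step inequality is valid for any comparison point in $K$, a fact that \citet{nemirovski} use to bound the duality gap of averaged iterates.

We show here that this short route is open for MSRM. It suffices to place two points of $K$ on either side of $z^*$ and to compare the iterate with the nearer one. The drift then becomes strictly negative outside any prescribed neighbourhood of $z^*$. The projection needs no separate treatment, because it cannot increase the distance to a point of $K$. Completing a weak Lyapunov function by an auxiliary one is an idea of \citet{matrosov}; see \citet{teel} for stochastic recursions. Our contribution is the two-point choice, which we have not seen elsewhere. It removes the interpolated processes, the ODE, its boundary term, Barbalat's lemma and the invariance principle.

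For asymptotic normality, \citet{kmt} rely on a functional limit theorem and a tightness theorem (Theorems 10.2.1 and 10.4.1 of \citealp{kushner}). We replace both by three applications of a scalar inequality. This part follows classical lines: the inequality goes back to \citet{chung}, and the linearization, localization and use of characteristic functions to \citet{sacks} and \citet{fabian} (see also \citealp{renlund}). The distance between characteristic functions that we use is of the type considered by \citet{gabetta}.

Section \ref{sec:risk} fixes the setting. Section \ref{sec:algo} states and proves the two theorems. Section \ref{sec:example} contains the example showing that the central limit theorem requires nondegeneracy, and the scalar inequality is proved in the Appendix.

\section{About Multivariate Shortfall Risk Measures}\label{sec:risk}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\one=(1,\dots,1)\in\R^d$, and $\ind_B$ for the indicator of an event $B$. Inequalities and absolute values of vectors are taken componentwise.

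\begin{Definition}
A \emph{loss function} is a nondecreasing, convex, lower semicontinuous map $l:\R^d\to(-\infty,\infty]$ such that $\inf l<0$ and $l(x)-\langle\one,x\rangle$ is bounded below. Let $X$ be a random vector in the Orlicz heart of $l$, meaning that $E[l(a|X|)]<\infty$ for all $a>0$. Its \emph{multivariate shortfall risk} is
\[
R(X):=\inf\{\langle\one,m\rangle:\ f(m)\le0\},\qquad\text{where } f(m):=E[l(X-m)].
\]
\end{Definition}

Throughout, we work under the standing assumption of \citet{kmt}:
\begin{description}
\item[\Al] (i) for each $m\in\R^d$, $l$ is almost surely differentiable at $X-m$; (ii) $l$ is invariant under permutations of the coordinates; (iii) $f$ is strictly convex.
\end{description}
By (i) and monotonicity, $l$ is finite everywhere. We set $\nabla l=0$ where the gradient does not exist. The convex function $f$ is finite and differentiable, with $\nabla f(m)=-E[\nabla l(X-m)]$: difference quotients of a convex function are monotone, so dominated convergence applies.

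The point to be estimated is defined by Theorem 3.4 of \citet{armenti}. Under \Al, the infimum is attained at a unique $m^*$, and there is a multiplier $\lambda^*>0$ such that
\begin{equation}\label{foc}
f(m^*)=0,\qquad \lambda^*\nabla f(m^*)=-\one .
\end{equation}
We put $z^*:=(m^*,\lambda^*)$. Permutation invariance plays no further role.

\section{Risk Allocations and Stochastic Algorithms}\label{sec:algo}

For $z=(m,\lambda)\in\R^d\times[0,\infty)$, let
\[
H(X,z):=\begin{pmatrix}\lambda\nabla l(X-m)-\one\\ l(X-m)\end{pmatrix},\qquad
h(z):=E[H(X,z)]=\begin{pmatrix}-\lambda\nabla f(m)-\one\\ f(m)\end{pmatrix},
\]
so that \eqref{foc} reads $h(z^*)=0$. Let $K\subset\R^d\times[0,\infty)$ be a compact convex set with $z^*$ in its interior, and let $\Pi_K$ be the Euclidean projection on $K$. The projected RM algorithm is
\begin{equation}\label{RM}
Z_{n+1}=\Pi_K\big[Z_n+\gamma_nH(X_{n+1},Z_n)\big],\qquad n\ge1 .
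\end{equation}
Here $X_2,X_3,\dots$ are independent copies of $X$, independent of $Z_1\in K$, and the steps $\gamma_n>0$ are deterministic, with
\[
\sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^2<\infty .
\]
This includes the setting of \citet{kmt}, where $K$ is a hyperrectangle and $\gamma_n=c/n^\gamma$ with $c>0$ and $\gamma\in(\frac12,1]$. We write $\F_n:=\sigma(Z_1,X_2,\dots,X_n)$.

\subsection{Main Results}

The first result is Theorem 2.1 of \citet{kmt}, under the same assumption:
\begin{description}
\item[\Aas] (i) $h$ is continuous on $K$; (ii) $\sup_{z\in K}E\|H(X,z)-h(z)\|^2<\infty$.
\end{description}
In particular, $C:=\sup_{z\in K}E\|H(X,z)\|^2$ is finite.

\begin{Theorem}[Almost sure convergence]\label{th:as}
Under \Al\ and \Aas, the sequence \eqref{RM} converges to $z^*$ almost surely.
\end{Theorem}

Let $\Sigma^*$ be the covariance matrix of $H(X,z^*)$. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

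\begin{Theorem}[Asymptotic normality]\label{th:clt}
Assume \Al\ and \Aas, and let $\gamma_n=c/n^\gamma$ with $c>0$ and $\gamma\in(\frac12,1]$. Suppose that $h$ is differentiable at $z^*$, with Jacobian $A$, and set
\[
M:=cA\quad\text{if }\gamma<1,\qquad M:=cA+\tfrac12I\quad\text{if }\gamma=1 .
\]
If $M$ is Hurwitz, then, in distribution,
\begin{equation}\label{clt}
n^{\gamma/2}(Z_n-z^*)\longrightarrow\mathcal N(0,S),\qquad S:=c^2\int_0^\infty e^{tM}\,\Sigma^*\,e^{tM^\intercal}dt .
\end{equation}
For $\gamma<1$, the matrix $M$ is Hurwitz whenever $\nabla^2f(m^*)$ is positive definite.
\end{Theorem}

\begin{Remark}\label{rem:compare}
Theorem \ref{th:clt} compares with Theorem 2.3 of \citet{kmt} as follows.
\begin{enumerate}
\item They assume that $\nabla f$ is continuously differentiable, that the noise is uniformly integrable with bounded moments of order $2+p$ near $z^*$, and that its covariance is continuous at $z^*$. Of these, we keep only differentiability at the solution.
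\item For $\gamma=1$, they assume that $M$ is Hurwitz and also that $cI-P$ is positive definite, where $A^\intercal P+PA=-I$. The second condition is not needed.
\item For $\gamma<1$, they do not list the Hurwitz condition. Their proof obtains it by inferring from strict convexity that $\nabla^2f(m^*)$ is positive definite. That inference is not valid, and Section \ref{sec:example} shows that \eqref{clt} can be false under their listed hypotheses. We therefore state the condition. When $\Sigma^*$ is positive definite, it is necessary for $S$ to exist: if $M^\intercal u=\nu u$, then $\bar u^\intercal e^{tM}\Sigma^*e^{tM^\intercal}u=e^{2t\operatorname{Re}\nu}\,\bar u^\intercal\Sigma^*u$.
\end{enumerate}
\end{Remark}

\subsection{Proof of Theorem \ref{th:as}}

The projection does not increase the distance to a point of $K$. Expanding the square, we get for every $\F_n$-measurable $w$ with values in $K$
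\begin{equation}\label{step}
E\big[\|Z_{n+1}-w\|^2\,\big|\,\F_n\big]\le\|Z_n-w\|^2+2\gamma_n\langle Z_n-w,h(Z_n)\rangle+C\gamma_n^2 .
\end{equation}

For $w=z^*$, the sign of the drift comes from the usual saddle point computation (compare Proposition 2.5 of \citealp{kmt}). Let $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, which is positive for $x\ne y$ by strict convexity. By \eqref{foc},
\begin{equation}\label{W}
\begin{aligned}
W(z):=\langle z-z^*,h(z)\rangle
&=\lambda\langle\nabla f(m),m^*-m\rangle-\langle\one,m-m^*\rangle+(\lambda-\lambda^*)f(m)\\
&=-\lambda D(m^*,m)-\lambda^*D(m,m^*).
\end{aligned}
\end{equation}
Thus $W\le0$ on $K$, with equality only when $m=m^*$.

We now move the comparison point. Let $v:=(1,\dots,1)\in\R^{d+1}$. Put $s(z):=1$ if $\langle z-z^*,v\rangle\ge0$, and $s(z):=-1$ otherwise. For $t>0$,
\[
w_t(z):=z^*+t\,s(z)\,v
\]
is a point of the pair $\{z^*-tv,\,z^*+tv\}$ nearest to $z$. Both points belong to $K$ when $t$ is small.

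\begin{Proposition}\label{prop:drift}
For every $\delta>0$, there exist $t,\eta>0$ such that $z^*\pm tv\in K$ and
\[
\langle z-w_t(z),h(z)\rangle\le-\eta\qquad\text{for all }z\in K\text{ with }\|z-z^*\|\ge\delta .
\]
\end{Proposition}

\begin{proof}
Suppose not. Taking $t=1/k$ and $\eta=1/k^2$, we find for every large $k$ a point $z_k\in K$ with $\|z_k-z^*\|\ge\delta$ and
\begin{equation}\label{contra}
W(z_k)-\frac1k\,s(z_k)\langle v,h(z_k)\rangle>-\frac1{k^2}.
\end{equation}
Pass to a subsequence converging to some $z=(m,\lambda)\ne z^*$. In the limit, \eqref{contra} gives $W(z)\ge0$. Hence $m=m^*$, and so $\langle z-z^*,v\rangle=\lambda-\lambda^*\ne0$. It follows that $s(z_k)$ is eventually the sign of $\lambda-\lambda^*$. By \eqref{foc}, $h(z)=\big((\lambda/\lambda^*-1)\one,\,0\big)$, and therefore
\[
s(z_k)\langle v,h(z_k)\rangle\longrightarrow d\,|\lambda-\lambda^*|/\lambda^*>0 .
\]
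But \eqref{contra} and $W\le0$ give $s(z_k)\langle v,h(z_k)\rangle<1/k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:as}]
By \eqref{step} with $w=z^*$, the sequence $\|Z_n-z^*\|^2+C\sum_{k\ge n}\gamma_k^2$ is a nonnegative supermartingale. Hence $\|Z_n-z^*\|$ converges almost surely.

To identify the limit, fix $\delta>0$ and $N\ge1$, and take $t,\eta$ from Proposition \ref{prop:drift}. For $n\ge N$, set
\[
V_n:=\|Z_n-w_t(Z_n)\|^2,\qquad B_n:=\{\|Z_k-z^*\|\ge\delta\text{ for all }N\le k\le n\}\in\F_n .
\]
By the nearest point property, $V_{n+1}\le\|Z_{n+1}-w_t(Z_n)\|^2$. Since $B_{n+1}\subset B_n$, inequality \eqref{step} with $w=w_t(Z_n)$ yields
\[
E[V_{n+1}\ind_{B_{n+1}}]\le E[V_n\ind_{B_n}]-2\eta\gamma_nP(B_n)+C\gamma_n^2 .
\]
Summing over $n$ gives $\sum_n\gamma_nP(B_n)<\infty$. As $\sum_n\gamma_n=\infty$, we get $P(\bigcap_nB_n)=0$. This holds for every $N$ and every rational $\delta>0$, so the limit of $\|Z_n-z^*\|$ is $0$ almost surely.
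\end{proof}

\noindent\textbf{Comment}: On the line $m=m^*$, a multiplier that is too large pushes every allocation up, hence towards $z^*+tv$. A multiplier that is too small pushes every allocation down, hence towards $z^*-tv$. In both cases the iterate approaches the nearer of the two points, although its distance to $z^*$ does not change at first order.

\subsection{Proof of the asymptotic normality}

We compare the rescaled error with a linear recursion driven by i.i.d.\ noise. The next lemma allows us to freeze the noise at $z^*$.

\begin{Lemma}\label{lem:L2}
The function $g(z):=E\|H(X,z)-H(X,z^*)\|^2$ tends to $0$ as $z\to z^*$.
\end{Lemma}

\begin{proof}
Choose $r>0$ with $(m^*\pm2r\one,\lambda^*)\in K$. Then $F:=|l(X-m^*-2r\one)|+|l(X-m^*+2r\one)|$ is square integrable. Let $(b_i)$ be the canonical basis of $\R^d$. For $\|m-m^*\|\le r$, monotonicity and convexity give
\[
|l(X-m)|\le F,\qquad 0\le\partial_il(X-m)\le\frac{l(X-m+rb_i)-l(X-m)}{r}\le\frac{2F}{r}.
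\]
The gradient of a finite convex function is continuous on the set where it exists \citep[Theorem 25.5]{rockafellar}. So, by \Al(i), $H(X,z_k)\to H(X,z^*)$ almost surely along any sequence $z_k\to z^*$, and dominated convergence concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Put $\eps_n:=n^{-\gamma}$ and $L_n:=I+\eps_nM$. Since $M$ is Hurwitz, $\|x\|_M^2:=\int_0^\infty\|e^{tM}x\|^2dt$ defines a Hilbert norm. We denote its dual norm by $\|u\|_*:=\sup_{\|x\|_M\le1}\langle u,x\rangle$. Integrating the time derivatives of $\|e^{tM}x\|^2$ and of $e^{tM}\Sigma^*e^{tM^\intercal}$ gives
\begin{equation}\label{lyap}
\|L_nx\|_M^2=\|x\|_M^2-\eps_n\|x\|^2+\eps_n^2\|Mx\|_M^2,\qquad MS+SM^\intercal=-c^2\Sigma^* .
\end{equation}
Hence there is $\mu>0$ such that, for large $n$,
\begin{equation}\label{contract}
\|L_nx\|_M\le(1-\mu\eps_n)\|x\|_M\qquad\text{and, by duality,}\qquad\|L_n^\intercal u\|_*\le(1-\mu\eps_n)\|u\|_* .
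\end{equation}
All recursive inequalities below are meant for large $n$.

\medskip
\emph{Step 1: the linear recursion.} The vectors $\zeta_{n+1}:=cH(X_{n+1},z^*)$ are i.i.d.\ and centred, with covariance $c^2\Sigma^*$. Define
\[
T_1:=0,\qquad T_{n+1}:=L_nT_n+\sqrt{\eps_n}\,\zeta_{n+1}.
\]
Then $E\|T_{n+1}\|_M^2\le(1-\mu\eps_n)E\|T_n\|_M^2+\eps_nE\|\zeta_2\|_M^2$, so $E\|T_n\|_M^2$ is bounded by Lemma \ref{lem:chung}.

Let $\varphi_n$, $\psi$ and $\varphi$ be the characteristic functions of $T_n$, $\zeta_2$ and $\mathcal N(0,S)$. Fix $a>0$. By \eqref{lyap}, $L_nSL_n^\intercal=S-\eps_nc^2\Sigma^*+O(\eps_n^2)$. Also, uniformly for $\|u\|_*\le a$,
\[
\psi(\sqrt{\eps_n}\,u)=\exp\big(-\tfrac12\eps_nc^2u^\intercal\Sigma^*u+o(\eps_n)\|u\|^2\big).
\]
With the same uniformity, we therefore have
\[
\varphi_{n+1}(u)=\varphi_n(L_n^\intercal u)\,\psi(\sqrt{\eps_n}\,u),\qquad
\varphi(u)=\varphi(L_n^\intercal u)\,\psi(\sqrt{\eps_n}\,u)+o(\eps_n)\|u\|^2 .
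\]
The quantity $y_n:=\sup_{0<\|u\|_*\le a}|\varphi_n(u)-\varphi(u)|/\|u\|_*$ is finite, because both laws have a first moment. Subtracting the two identities and using $|\psi|\le1$ and \eqref{contract}, we obtain $y_{n+1}\le(1-\mu\eps_n)y_n+o(\eps_n)$. By Lemma \ref{lem:chung}, $y_n\to0$. Since $a$ is arbitrary, L\'evy's theorem shows that $T_n\to\mathcal N(0,S)$ in distribution.

\medskip
\emph{Step 2: comparison with the algorithm.} Let $U_n:=n^{\gamma/2}(Z_n-z^*)$, $\Delta_n:=U_n-T_n$ and $q_n:=(1+1/n)^{\gamma/2}$. Whenever the projection in \eqref{RM} is inactive,
\begin{equation}\label{delta}
\Delta_{n+1}=L_n\Delta_n+\eps_nr_n+\sqrt{\eps_n}\,\xi_{n+1},
\end{equation}
where
\begin{align*}
r_n&:=\eps_n^{-1}\big(q_n(I+c\eps_nA)-L_n\big)U_n+cq_nn^{\gamma/2}\big(h(Z_n)-A(Z_n-z^*)\big),\\
\xi_{n+1}&:=cq_n\big(H(X_{n+1},Z_n)-H(X_{n+1},z^*)-h(Z_n)\big)+(q_n-1)\zeta_{n+1}.
\end{align*}
The vector $r_n$ is $\F_n$-measurable and $E[\xi_{n+1}|\F_n]=0$. As $g\le4C$ on $K$, Theorem \ref{th:as} and Lemma \ref{lem:L2} give $E[g(Z_n)]\to0$. Hence $E\|\xi_{n+1}\|_M^2\to0$.

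Fix $\alpha>0$. By Theorem \ref{th:as} and Egorov's theorem, there is a deterministic sequence $\rho_n\to0$ such that each of the decreasing events
\[
G_n:=\{\|Z_k-z^*\|\le\rho_k\text{ for all }k\le n\}\in\F_n
\]
has probability at least $1-\alpha$. For large $n$, the point $Z_{n+1}$ is interior to $K$ on $G_{n+1}$. Points outside $K$ are projected on its boundary, so \eqref{delta} holds on $G_{n+1}$.

Next, $q_n=1+\gamma/(2n)+O(n^{-2})$, so the definition of $M$ gives $q_n(I+c\eps_nA)=L_n+o(\eps_n)$, both for $\gamma<1$ and for $\gamma=1$. Together with the differentiability of $h$ at $z^*$, this shows that $\|r_n\|_M\le\beta_n\|U_n\|_M$ on $G_n$, for a deterministic sequence $\beta_n\to0$.

Set $x_n:=E[\|\Delta_n\|_M^2\ind_{G_n}]<\infty$. We insert \eqref{delta} in $x_{n+1}$ and then enlarge $G_{n+1}$ to $G_n$, so that the cross term with $\xi_{n+1}$ vanishes. By \eqref{contract} and the convexity bound $((1-\mu\eps)x+\eps y)^2\le(1-\mu\eps)x^2+\eps y^2/\mu$,
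\begin{align*}
x_{n+1}&\le E\big[\|L_n\Delta_n+\eps_nr_n\|_M^2\,\ind_{G_n}\big]+\eps_nE\|\xi_{n+1}\|_M^2\\
&\le(1-\mu\eps_n)x_n+\frac{2\beta_n^2\eps_n}{\mu}\big(x_n+E\|T_n\|_M^2\big)+o(\eps_n)\\
&\le(1-\tfrac12\mu\eps_n)x_n+o(\eps_n).
\end{align*}
Lemma \ref{lem:chung} gives $x_n\to0$. Since $\alpha$ is arbitrary, $U_n-T_n\to0$ in probability, and \eqref{clt} follows from Step 1.

\medskip
\emph{Step 3: the Hurwitz condition.} By \eqref{foc},
\begin{equation}\label{jac}
A=\begin{pmatrix}-\lambda^*\nabla^2f(m^*)&\one/\lambda^*\\ -\one^\intercal/\lambda^*&0\end{pmatrix}.
\end{equation}
Let $(x,y)\in\mathbb C^d\times\mathbb C$ be a unit eigenvector of $A$, with eigenvalue $\nu$. Then $x\ne0$, since otherwise the first block row would force $y=0$. The off-diagonal part of $A$ is skew-symmetric, so $\operatorname{Re}\nu=-\lambda^*\bar x^\intercal\nabla^2f(m^*)x$. This is negative when the Hessian is positive definite.
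\end{proof}

\section{A degenerate example}\label{sec:example}

This section justifies the third point of Remark \ref{rem:compare} and is not used in the proofs above. Let $\gamma\in(\frac12,1)$, let $Y$ be a bounded random variable with values in $2\pi\mathbb Z$, and set
\[
\phi(x):=\int_0^xe^{s-\sin s}ds,\qquad l(x):=\sum_{i=1}^d\big(\phi(x_i)-E[\phi(Y)]\big),\qquad X:=Y\one .
\]
The function $\phi$ is smooth, increasing and strictly convex, and $\phi(x)\ge x$. Moreover $f(\one)<f(0)=0$, so $\inf l<0$. Thus $l$ is a loss function satisfying \Al, with $m^*=0$ and $\lambda^*=1/E[\phi'(Y)]$. Take any admissible hyperrectangle $K$. Since $l$ is smooth and $X$ is bounded, \Aas\ and all the conditions in the first point of Remark \ref{rem:compare} hold.

However, $\phi''(x)=(1-\cos x)\phi'(x)$, so that $\nabla^2f(m)=O(\|m\|^2)$. By \eqref{jac}, $A$ is skew-symmetric and $e^{ctA}$ is orthogonal.

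\paragraph{First case: $Y$ is not constant.} The integrand in \eqref{clt} has constant trace $\operatorname{tr}\Sigma^*>0$. The integral diverges and the limit law is not defined.

\paragraph{Second case: $Y=0$.} Now $S=0$, and \eqref{clt} would mean that $n^\gamma a_n\to0$, where $a_n:=\|Z_n-z^*\|^2$. Take a deterministic $Z_1\ne z^*$, and take $c$ so small that $c\|h(z)\|<\|z-z^*\|$ on $K\setminus\{z^*\}$. Then $a_n>0$ for all $n$, because the only point projected on $z^*$ is $z^*$ itself. By \eqref{W} and the bound on the Hessian, $W(z)\ge-\kappa\|z-z^*\|^4$ on $K$ for some $\kappa>0$.

Suppose that $a_n=O(n^{-\gamma})$. For large $n$ the projection is inactive, and so
\[
a_{n+1}\ge a_n+2\gamma_nW(Z_n)\ge a_n(1-2\kappa\gamma_na_n).
\]
Since $2\gamma>1$, the series $\sum_n\gamma_na_n$ converges. Hence $\inf_na_n>0$, a contradiction. The sequence $n^{\gamma/2}(Z_n-z^*)$ is therefore unbounded and \eqref{clt} fails, although Theorem \ref{th:as} still applies.

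\section{Appendix}

The following lemma is a simple form of those of \citet{chung}.

\begin{Lemma}\label{lem:chung}
Let $\mu>0$, and let $\eps_n>0$ satisfy $\eps_n\to0$ and $\sum_n\eps_n=\infty$. If nonnegative real numbers $x_n$ and $b_n$ satisfy $x_{n+1}\le(1-\mu\eps_n)x_n+\eps_nb_n$ for large $n$, then $\limsup x_n\le\mu^{-1}\limsup b_n$.
\end{Lemma}

\begin{proof}
Let $b>\limsup b_n$. For large $n$, we have $(x_{n+1}-b/\mu)^+\le e^{-\mu\eps_n}(x_n-b/\mu)^+$. Hence $(x_n-b/\mu)^+\to0$.
\end{proof}

\end{document}
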